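# Distributed Submodular Maximization with Supermodular Conditioning and Redundancy α: Ratio 1 − 1/e − ε Takes Θ(α/ε) Steps

Claude

*Autonomous unpublished manuscript*

Abstract— **Teams of sensing agents often maximize a monotone submodular objective by choosing one action each. Corah and Michael showed that $T$ sequential planning steps obtain a fraction $(1-\alpha/T)/2$ of the optimum, for any number of agents, if the objective satisfies supermodularity of conditioning and the total pairwise redundancy is at most $\alpha$ times the optimum. Under the same assumptions and with the same number of steps, we obtain $(1-1/e)(1-\alpha/T)$ by letting each agent revise its action at most $\ln T$ times in expectation. We also prove a matching lower bound for all algorithms that make $T$ rounds of polynomially many value queries. On this class of problems, the best ratio that holds at every problem size is $1-1/e-\Theta(\alpha/T)$ for $1\le\alpha\le T$ and $\Theta(T/\alpha)$ for $T\le\alpha$. When revision is forbidden, $O(1+\alpha)$ steps still give a ratio above one half. If each agent has at most $m$ actions, $O(1+\log m)$ steps do so for every monotone submodular objective. All guarantees are in expectation.**

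## I. Introduction

Coverage, detection, and information gathering lead to planning problems in which each agent picks one action and the team receives a monotone submodular reward. If the agents choose greedily in turn, the result is at least half of optimal [2], but planning time grows with the size of the team. This work asks how well a team can plan when the number of sequential steps must be independent of its size.

Without further assumptions, the worst-case performance of greedy agents deteriorates as more of them act simultaneously [3–5]. Corah and Michael [1] identified conditions that prevent this. They require a third-order property called supermodularity of conditioning, and they bound the sum of pairwise redundancies between agents by $\alpha$ times the optimum. Assigning the agents at random to $\lceil\alpha/\epsilon\rceil$ steps then gives ratio $(1-\epsilon)/2$.

Better ratios are known when the number of steps may grow. Continuous greedy attains $1-1/e$ [6], as does the recent Poisson process of Ganz Rozenman et al. [7]. Parallel algorithms approach this ratio in a number of rounds polylogarithmic in the total number of actions [8–10], and consensus methods approach it with error bounds that depend on the network [11]. Fully sequential greedy planning in random order attains $0.5096$ [12]. Under the third-order property, ratios of $0.5104$ [13] and $0.5119$ [14] are known for random-order welfare problems. Lower bounds on rounds are available for general submodular functions [15, 16], but they do not address the conditions of [1].

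We determine the best possible guarantee under those conditions, up to constant factors in the number of steps. Theorem 2 replaces the factor $2$ in the main theorem of [1] by $e/(e-1)$, with the same additive term and the same number of steps. The planner is a synchronous version of the process in [7], and its extra cost is that agents occasionally revise their actions. Theorem 5 shows that both the constant $1-1/e$ and the order $\alpha/T$ of the loss are optimal, even for centralized algorithms with polynomially many value queries per step. The main technical contribution is Lemma 4. It conceals arbitrarily many layers of poor actions while preserving the third-order property, with redundancy that does not grow with the number of layers. Finally, we consider agents that act only once. The planner of [1] itself attains $49/96-O((1+\alpha)/T)$. A new randomized rule attains $49/96-O(\log(mT)/T)$ with at most $m$ actions per agent, and needs neither condition of [1].

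## II. Background Discussion

### A. Properties of set functions

An *objective* is a normalized, non-decreasing, submodular function $f:2^\Omega\to\mathbb R$ on a finite set. Commas in arguments denote unions, and $f(X|Y)=f(X,Y)-f(Y)$.

An objective has *supermodularity of conditioning* [1] if $Y\mapsto f(X|Y)$ is supermodular for every $X$. By the chain rule, this is equivalent to requiring that $f(x|Y)-f(x|Y,y)$ be non-increasing in $Y\subseteq\Omega\setminus\{x,y\}$ for all distinct $x,y$. The same property is called second-order supermodularity in [13].

### B. Agents and redundancy

The ground set is partitioned into nonempty blocks $\mathcal X_1,\dots,\mathcal X_n$, one for each agent. A set is *feasible* if it has at most one element in each block. For a feasible set $X$, write $X_P$ for the actions of the agents in $P$, and $X_{<i}$ for those of agents $1,\dots,i-1$. Following [1], define

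$$w_{ij}=\max_{x\in\mathcal X_i,\;y\in\mathcal X_j}\big(f(x)-f(x|y)\big),\qquad W=\sum_{i<j}w_{ij}.$$

We use the following form of [1, Lemma 1].

**Lemma 1 (Simultaneous choices):** Suppose $f$ has supermodularity of conditioning. Let $x_i\in\mathcal X_i$ for $i\in P$, and let $Y$ contain no action of an agent in $P$. Then

$$f(X_P|Y)\ge\sum_{i\in P}f(x_i|Y)-\sum_{i,j\in P,\;i<j}w_{ij}.$$

*Proof:* Expand $f(X_P|Y)$ by the chain rule. Removing an earlier action $x_j$ from the conditioning set of $x_i$ raises that term by at most $f(x_i)-f(x_i|x_j)\le w_{ij}$. ■

## III. Problem Statement

The agents seek a feasible set of maximum value. Fix an optimal set $O=\{o_1,\dots,o_n\}$ and write $\mathrm{OPT}=f(O)>0$. The problem is *$\alpha$-redundant* if $W\le\alpha\,\mathrm{OPT}$.

In the global planner of [1], each agent draws one of $T$ steps uniformly at random. At that step it maximizes its marginal gain given the decisions from earlier steps. Under supermodularity of conditioning, the output $X$ satisfies

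$$\mathrm{OPT}\le2\,\mathbb E[f(X)]+W/T.\tag{1}$$

Theorem 3 of [1] states this with additive term $n\gamma$ and $T=\lceil W/(n\gamma)\rceil$. Its locally adaptive variant uses at least as many steps.

To discuss optimality we use the adaptive complexity model [15]. A *$T$-step algorithm* submits $T$ successive batches of value queries and then outputs a feasible set. Each batch has size polynomial in $|\Omega|$ and may contain infeasible sets. The algorithm may be randomized and centralized, and it may know $\alpha$ and all $w_{ij}$.

Let $\rho(\alpha,T)$ be the supremum of the ratios $\mathbb E[f(X)]/\mathrm{OPT}$ that such algorithms can guarantee on all $\alpha$-redundant problems with supermodularity of conditioning. The numbers of agents and actions are unrestricted. Inequality (1) gives $\rho(\alpha,T)\ge(1-\alpha/T)/2$.

## IV. Randomized Planning with Revision

### A. The planner

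The agents know $T$ and maintain a joint plan $A_r$, starting from $A_0=\emptyset$. Let $Y_r$ denote a random subset of $A_r$ that keeps each action independently with probability $r/T$.

In step $r=1,\dots,T$, each agent is independently *active* with probability $1/r$. The active agents simultaneously compute

$$x_i\in\arg\max_{x\in\mathcal X_i}\ \mathbb E\big[f(x\,|\,Y_{r-1}\setminus\mathcal X_i)\ \big|\ A_{r-1}\big]\tag{2}$$

and announce these as their new actions. The other agents keep their actions. This defines $A_r$, and the output is $A_T$.

Every agent plans in step 1 and afterward revises $\sum_{r=2}^T1/r\le\ln T$ times in expectation. Its last active step is uniform on $\{1,\dots,T\}$, so the final decisions follow the random partition of [1].

The decreasing revision rate and the thinned plan come from [7]. Discretization errors of order $1/T$ are also familiar for smooth continuous objectives [17]. Here Lemma 1 bounds the cost of simultaneous revisions by exactly the additive term in (1).

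### B. Suboptimality

**Theorem 2 (Suboptimality with revision):** If $f$ has supermodularity of conditioning, then

$$\mathbb E[f(A_T)]\ge\big(1-(1-1/T)^T\big)\big(\mathrm{OPT}-W/T\big).$$

In particular,

$$\mathrm{OPT}\le\frac{e}{e-1}\,\mathbb E[f(A_T)]+\frac WT.\tag{3}$$

*Proof:* Let $\Phi_r=\mathbb E[f(Y_r)]$, so that $\Phi_0=0$ and $\Phi_T=\mathbb E[f(A_T)]$. Condition on $A_{r-1}$ and define $x_i$ by (2) for every agent, whether or not it is active.

Independently for each agent, one of three things happens in forming $Y_r$:

- It is inactive and its old action is kept, with probability $(1-\frac1r)\frac rT=\frac{r-1}T$.
- It is active and its new action is kept, with probability $\frac1r\cdot\frac rT=\frac1T$.
- Its action is not kept.

Let $Y$ be the set of old actions kept, and let $P$ be the set of agents in the second case. Then $Y_r=Y\cup X_P$, and $Y$ has the law of $Y_{r-1}$. Given $i\in P$, the set $Y$ has the law of $Y_{r-1}\setminus\mathcal X_i$. Therefore

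$$\begin{aligned}
\mathbb E[f(Y_r)-f(Y)]&\ge\frac1T\sum_i\mathbb E[f(x_i|Y_{r-1}\setminus\mathcal X_i)]-\frac W{T^2}\\
&\ge\frac1T\sum_i\mathbb E[f(o_i|Y_{r-1}\setminus\mathcal X_i)]-\frac W{T^2}\\
&\ge\frac1T\big(\mathrm{OPT}-\mathbb E[f(Y_{r-1})]\big)-\frac W{T^2}.
\end{aligned}$$

The first line is Lemma 1, the second follows from (2), and the third uses submodularity and monotonicity. Averaging over $A_{r-1}$ gives

$$\Phi_r-\Phi_{r-1}\ge\frac1T\Big(\mathrm{OPT}-\frac WT-\Phi_{r-1}\Big).\tag{4}$$

Iterating (4) proves the first claim. Inequality (3) is trivial if $\mathrm{OPT}\le W/T$, and otherwise follows from $(1-1/T)^T\le1/e$. ■

**Corollary 2.1 (Fixed number of steps):** Suppose also that the problem is $\alpha$-redundant, and let $0<\epsilon<1$. Then $T=\lceil\alpha/\epsilon\rceil$ steps give ratio $(1-1/e)(1-\epsilon)$. With no more steps, ratio $(1-1/e)(1-\epsilon)^2$ is attainable while each agent plans at most $1+\ln(1/\epsilon)$ times in expectation.

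*Proof:* The first claim is (3). For the second, start at step $r_0=\lceil\epsilon T\rceil$ with every agent maximizing $f(x)$. Monotonicity and the case $r=1$ of (4) give $\Phi_{r_0}\ge(\mathrm{OPT}-W/T)/T$. Since $T-r_0+1\ge(1-\epsilon)T$, iterating (4) gives ratio at least

$$(1-e^{-(1-\epsilon)})(1-\epsilon)\ge(1-1/e)(1-\epsilon)^2.$$

The expected number of revisions is at most $\ln(T/r_0)\le\ln(1/\epsilon)$. ■

### C. Evaluating the planning step

Consider the probabilistic coverage objectives of [1], with event values $v_e$ and failure probabilities $p_x^e$. For these, (2) is an ordinary single-agent problem with event values

$$v_e\prod_{a\in A_{r-1}\setminus\mathcal X_i}\Big(1-\frac{r-1}T(1-p_a^e)\Big).$$

For other objectives, sampling suffices.

**Corollary 2.2 (Value queries):** If $\alpha\ge1$, then $\rho(\alpha,T)\ge1-1/e-\alpha/T$. If $T\le\alpha$, then $\rho(\alpha,T)\ge T/(8\alpha)$.

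*Proof:* Estimate each expectation in (2) from $K=(40T|\Omega|)^2$ fresh samples. This takes one batch per step. The samples lie in $[0,\mathrm{OPT}]$, so each estimate has mean absolute error at most $\mathrm{OPT}/\sqrt K$. The expected shortfall in (2), summed over all agents, is thus at most $2|\Omega|\mathrm{OPT}/\sqrt K=\mathrm{OPT}/(20T)$. The proof of Theorem 2 now gives

$$\mathbb E[f(A_T)]\ge(1-1/e)\Big(\big(1-\tfrac1{20T}\big)\mathrm{OPT}-W/T\Big),$$

which implies the first claim.

For the second, let each agent participate independently with probability $p=T/(2\alpha)$. The reduced problem has expected total redundancy $p^2W$ and, by submodularity, expected optimum at least $p\,\mathrm{OPT}$. The ratio is at least $(1-1/e)(0.95p-p/2)\ge T/(8\alpha)$. ■

## V. Limits on Planning with Few Steps

As in [15, 16], we divide the actions into layers so that each batch of queries exposes only one more layer. The difficulty is that the third-order property makes saturation visible on small sets: if a layer quickly loses value, then pairs of its actions must already be redundant. Pairs from different layers must therefore be made equally redundant. This has to remain true after earlier layers are exhausted, without paying additional redundancy for every layer.

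### A. Objectives with hidden layers

Let $\mathcal D=\mathbb R_{\ge0}^{R-1}\times[0,1]$, and write $\Sigma_j=k_j+\dots+k_R$ for a point $k$. We use two properties of a function $N$ on $\mathcal D$ or on $\mathbb R_{\ge0}^R$.

- $N$ is *tame* if it has a locally Lipschitz gradient and all the functions $N$, $-\partial_jN$, and $\partial_l\partial_jN$ are nonnegative and coordinatewise non-increasing. At breakpoints, second derivatives are taken from the right.
- $N$ is *hiding* if there is $\eta>0$ such that, for every $j$, its value on the region $\Sigma_j\le\eta$ depends only on $k_1,\dots,k_{j-1}$ and $\Sigma_j$.

Both properties are preserved by sums, products, positive multiples, and dilations of the argument. For products of tame functions this follows from the Leibniz rule. With $e_R$ the last unit vector, define

$$c(N)=\max_{j,l}\partial_l\partial_jN(0),\qquad \mathrm{good}(N)=N(0)-N(e_R),$$

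$$\mathrm{bad}(N)=\max\{N(0)-N(k):k_R=0,\ \Sigma_1\le1\}.$$

**Lemma 3 (Hidden layers):** Let $R=T+2$, and let $N$ be tame and hiding on $\mathcal D$. If $c(N)<2\alpha\,\mathrm{good}(N)$, then $\rho(\alpha,T)\le\mathrm{bad}(N)/\mathrm{good}(N)$.

*Proof:* For large $M$, put $\tilde N(k)=N(k)(1-\Sigma_1/M)_+^3$. This function is tame and hiding, and $c(\tilde N)\to c(N)$ as $M\to\infty$. Take $M>1$ large enough that $c(\tilde N)<2\alpha\,\mathrm{good}(N)$. Fix $0<\zeta\le\eta/2$ and an integer $q\ge\max\{2,2M/\zeta\}$.

*The instance.* Give each of $n$ agents $m=q^{R-1}$ actions. Independently for each agent, assign its actions uniformly at random to layers $1,\dots,R$, subject to exactly $q^{R-j}$ of them lying in layers $j$ and above. Let $k_j(S)$ be the number of layer-$j$ actions in $S$, divided by $n$. Each agent has one action in layer $R$, so $k(S)\in\mathcal D$. Define

$$f(S)=\tilde N(0)-\tilde N(k(S)).$$

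This function is normalized and non-decreasing. For distinct $x,y\notin Y$ in layers $j$ and $l$,

$$f(x|Y)-f(x|Y,y)=\int_0^{1/n}\!\!\int_0^{1/n}\partial_l\partial_j\tilde N\big(k(Y)+ue_j+ve_l\big)\,dv\,du.$$

The right side is nonnegative, non-increasing in $Y$, and at most $c(\tilde N)/n^2$. Thus $f$ is submodular, has supermodularity of conditioning, and has $W\le c(\tilde N)/2$. Layer $R$ is feasible, so $\mathrm{OPT}\ge\mathrm{good}(N)$ and the problem is $\alpha$-redundant. Neither $\mathrm{OPT}$ nor the weights $w_{ij}$ depend on the random assignment.

*A simulated run.* Fix a $T$-step algorithm. Let $\mathcal F_r$ be generated by its random bits and by the values $\min\{\mathrm{layer}(x),r\}$ for all $x$. In the simulated run, answer each query in batch $r$ as though all its actions above layer $r$ were in layer $r+1$. These answers are $\mathcal F_{r+1}$-measurable. By induction, batch $r$ is $\mathcal F_r$-measurable and the output is $\mathcal F_{T+1}$-measurable.

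Let $r\le T+1$, and let $S$ be $\mathcal F_r$-measurable with $|S|\le Mn$. Given $\mathcal F_r$, the number of actions of $S$ above layer $r$ is a sum of $n$ independent variables in $[0,m]$. Its mean is at most $Mn/q\le\zeta n/2$. By Hoeffding's inequality, it exceeds $\zeta n$ with probability at most $\exp(-\zeta^2n/(2m^2))$.

Let $n\to\infty$ with the other parameters fixed. By a union bound, with probability $1-o(1)$ this count is at most $\zeta n$ for every query of size at most $Mn$, and also for the output with $r=T+1$.

On this event every simulated answer is correct. For queries of size at most $Mn$ this is the hiding property, and for larger queries both answers equal $N(0)$. The real and simulated runs therefore agree. The output has $k_R\le\zeta$ and $\Sigma_1\le1$, so its value is at most

$$\mathrm{bad}(N)+\zeta|\partial_RN(0)|+3N(0)/M.$$

Hence some fixed assignment gives expected value at most this quantity plus $o(1)$. Taking $M$ large and $\zeta$ small proves the lemma. ■

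The argument also covers agents that announce a bounded number of actions per step and make unlimited adaptive queries on their own block together with earlier announcements. In that case, apply the Hoeffding estimate to the set of all announcements. Adding one block changes the counts by only $m=o(n)$.

### B. Concealing many layers

The next lemma constructs a function whose value and second derivatives are at most one for any number of layers. The last term of (5) will cancel the curvature of the individual layers.

**Lemma 4 (Masking function):** For every $R\ge1$ there are a tame function $N$ on $\mathbb R_{\ge0}^R$ and $\eta>0$ with the following properties.

1. $2/3\le N(0)<1$, and $\partial_jN(0)=-1$ for all $j$.
2. For each $j$ there are functions $u_j,v_j$ of $k_1,\dots,k_{j-1}$ such that, whenever $\Sigma_j\le\eta$,

$$N(k)=u_j-v_j\Sigma_j+\frac12\Sigma_j^2-\frac18\sum_{l\ge j}k_l^2.\tag{5}$$

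*Proof:* For $R=1$, take $N(k)=\frac38(\frac43-k)_+^2$. Given $N$ in $R$ variables, we add a new first variable $z$. As $z$ grows, the new function will pass from $N$ to a shrunken copy of $N$ with the same second derivatives at the origin.

*Construction.* Let $\mu=N(0)$. For $0<\tau<1$, put

$$N_\tau(k)=\tau^2N(k/\tau),\qquad D=N-N_\tau.$$

Since $k/\tau\ge k$ and $N$ is tame, we have $0\le D\le\mu$, $-\partial_jD\ge0$, and $\partial_l\partial_jD\ge0$. In particular, $D$ and $-\partial_jD$ are non-increasing. Define

$$t=\frac1{1-\tau},\qquad z_0=\frac43\big(1-(1+\tau)\mu\big),\qquad\beta=\frac{t^2}{2(1-tz_0)}.$$

As $\tau\to0$, we have $z_0\to\frac43(1-\mu)\in(0,\frac49]$ and $\beta\mu\to3\mu/(8\mu-2)\le\frac35$. Fix $\tau$ small enough that $0<tz_0<1$ and $\beta\mu\le\frac34$. With $z_1=z_0+t/\beta$, let

$$\theta(z)=\begin{cases}1-tz,&z\le z_0,\\ \frac\beta2(z_1-z)_+^2,&z\ge z_0.\end{cases}$$

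The two pieces agree in value and slope at $z_0$. Thus $\theta$ is continuously differentiable, convex, and non-increasing, with values in $[0,1]$. Set

$$N^+(z,k)=(1-\theta(z))N_\tau(k)+\theta(z)N(k)+\tfrac38(z_0-z)_+^2.$$

*Tameness.* The function $N^+$ is nonnegative. It is non-increasing in $k$, and also in $z$ because $D\ge0$. It remains to show that its second derivatives are nonnegative and non-increasing. There are three kinds.

- In two old variables, the derivative is $(1-\theta)\,\partial_l\partial_jN_\tau+\theta\,\partial_l\partial_jN$. This is nonnegative and non-increasing in $k$. It is non-increasing in $z$ because $\partial_l\partial_jD\ge0$.
- The mixed derivative is $(-\theta')(-\partial_jD)$, a product of nonnegative non-increasing functions.
- The derivative $\partial_z^2N^+$ equals $\frac34$ on $[0,z_0)$, equals $\beta D(k)\in[0,\frac34]$ on $[z_0,z_1)$, and vanishes afterward. It is therefore non-increasing in both $z$ and $k$.

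*The expansion.* On the region $\Sigma_j\le\tau\eta$, both $N$ and $N_\tau$ have the form (5), with identical quadratic terms. Hence $N^+$ has this form for every suffix of the old variables and every $z$.

For the suffix consisting of all variables, suppose $z+\Sigma_1\le\min\{\tau\eta,z_0\}$, where $\Sigma_1$ sums the old variables. Property 1 gives $u_1=\mu$ and $v_1=1$, so $D=(1-\tau^2)\mu-(1-\tau)\Sigma_1$. Using $(1+\tau)\mu+\frac34z_0=1$, we obtain

$$\begin{aligned}
N^+&=N-tzD+\tfrac38(z_0-z)^2\\
&=\mu+\tfrac38z_0^2-(z+\Sigma_1)+\tfrac12(z+\Sigma_1)^2-\tfrac18\Big(z^2+\sum_lk_l^2\Big).
\end{aligned}$$

This proves property 2 with threshold $\min\{\tau\eta,z_0\}$, and shows that all first derivatives at the origin equal $-1$. Finally,

$$\mu\le N^+(0)\le\mu+\tfrac23(1-\mu)^2<1.\qquad■$$

### C. The optimal ratio

**Theorem 5 (Optimal ratio for $T$ steps):** For $1\le\alpha\le T$,

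$$1-\frac1e-\frac\alpha T\ \le\ \rho(\alpha,T)\ \le\ 1-\frac1e-\frac{\alpha}{220\,T}.$$

For $1\le T\le\alpha$,

$$\frac{T}{8\alpha}\ \le\ \rho(\alpha,T)\ \le\ \frac{10\,T}{\alpha}.$$

*Proof:* The left inequalities are Corollary 2.2. For the right inequalities, let $R=T+2$ and take $N$ from Lemma 4. For $\kappa\ge1$ and $k_R\le\kappa$, define

$$G(k)=N(k)+\sum_{j<R}\tfrac18(4-k_j)_+^2+\Big(\tfrac18(2-k_R)_+^2+\tfrac12(\kappa-k_R)\Big).$$

Every summand is tame. For $k_j\le2$, the term added for layer $j$ equals a constant plus $-k_j+k_j^2/8$, including when $j=R$. These squares cancel the last term of (5). Hence $G$ is hiding, and all its second derivatives at the origin equal one.

Moreover, $G(0)-G(\kappa e_R)>\kappa/2$. When $k_R=0$, we have $G(0)-G(k)\le1+2(R-1)\le5T$. The function $G_\kappa(k)=\frac2\kappa G(\kappa k)$ on $\mathcal D$ therefore satisfies

$$c(G_\kappa)=2\kappa,\qquad\mathrm{good}(G_\kappa)>1,\qquad\mathrm{bad}(G_\kappa)\le10T/\kappa.$$

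Lemma 3 with $\kappa=\alpha$ gives $\rho(\alpha,T)\le10T/\alpha$.

Now suppose $1\le\alpha\le T$. We add a version of the usual value-query obstruction at $1-1/e$ [18, 19]. For small $\xi>0$, let

$$H(k)=h(k_R)\,e^{-(k_1+\dots+k_{R-1})},\qquad h(b)=\begin{cases}e^{-b},&b\le\xi,\\e^{-\xi}(1+\xi-b),&\xi\le b\le1.\end{cases}$$

This is a product of tame functions. It is hiding because it equals $e^{-\Sigma_1}$ when $k_R\le\xi$. Also $c(H)=1$, $\mathrm{good}(H)\ge1-\xi$, and $\mathrm{bad}(H)=1-1/e$.

Take $\kappa=40T$, $\lambda=\alpha/(80T)$, and $\xi<\lambda$. Then $H+\lambda G_\kappa$ has

$$c\le1+\alpha\le2\alpha,\qquad\mathrm{good}>1+\lambda-\xi>1,\qquad\mathrm{bad}\le1-1/e+\lambda/4.$$

Apply Lemma 3 and let $\xi\to0$. Since $\lambda/(1+\lambda)\ge\alpha/(81T)$,

$$\rho(\alpha,T)\le1-\frac1e-\Big(\frac34-\frac1e\Big)\frac{\lambda}{1+\lambda}\le1-\frac1e-\frac{\alpha}{220\,T}.\qquad■$$

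**Corollary 5.1 (Optimal number of steps):** For $\alpha\ge1$ and $0<\epsilon<1/220$, the least $T$ with $\rho(\alpha,T)\ge1-1/e-\epsilon$ lies between $\alpha/(220\epsilon)$ and $\lceil\alpha/\epsilon\rceil$.

*Proof:* If $T<\alpha$, then $\rho(\alpha,T)\le\rho(T,T)\le1-1/e-1/220$. For $T\ge\alpha$, apply Theorem 5. ■

The hard instances grow rapidly with $T$. Theorem 5 thus concerns guarantees that are uniform in problem size, and it is consistent with [8–10].

## VI. Planning without Revision

We now return to the communication pattern of [1]. Each agent draws $d_i$ independently and uniformly from $\{1,\dots,T\}$ and announces a single, final action at step $d_i$. Let $S_r$ be the set of actions announced through step $r$. The *greedy rule* of [1] maximizes $f(x|S_{d_i-1})$, with ties broken by a fixed order on each block.

### A. A proportional rule for arbitrary objectives

Suppose that $|\mathcal X_i|\le m$ for all $i$, and fix $\sigma\in[0,1)$. Under the *proportional rule*, an agent starts with the uniform distribution $p_1$ on its block. After each step $r<d_i$ it sets

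$$a_r=\sum_xp_r(x)f(x|S_r),\qquad p_{r+1}(x)=(1-\sigma)\frac{p_r(x)f(x|S_r)}{a_r}+\sigma p_1(x),\tag{6}$$

with $p_{r+1}=p_1$ if $a_r=0$. At step $d_i$ it samples its action from $p_{d_i}$.

This is a Bayesian update with fixed-share mixing [20], in which marginal gains play the role of likelihoods. Online learners have replaced greedy choices in other settings [21], and a related trade-off between rounds and approximation is known for matching [22].

**Lemma 6 (Regret against decreasing gains):** Apply (6) to any sequence of sets $S_1,\dots,S_T$, and let $0\le s<t\le T$. Suppose $\nu\ge b_{s+1}\ge\dots\ge b_t\ge0$, and $b_r\le f(y|S_r)$ for a fixed action $y$ of the agent. Then for every $\lambda>0$,

$$\sum_{r=s+1}^ta_r\ge\lambda(1-\ln\lambda)\sum_{r=s+1}^tb_r-\lambda L\nu.$$

Here $L=\ln m$ if $\sigma=0$ and $s=0$, and $L=1+\ln(mT)$ if $\sigma=1/T$ and $T\ge2$.

*Proof:* Discard the final indices at which $b_r=0$. On the remaining indices, $p_r(y)$ and $a_r$ are positive. Iterating (6) gives, for $s<u\le t$,

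$$1\ge\frac{p_u(y)f(y|S_u)}{a_u}\ge p_{s+1}(y)(1-\sigma)^{u-s-1}\prod_{r=s+1}^u\frac{b_r}{a_r}\ge e^{-L}\prod_{r=s+1}^u\frac{b_r}{a_r}.$$

Thus every partial sum of $\ln(a_r/b_r)$ is at least $-L$. Since $b_r$ is non-increasing, summation by parts gives $\sum_rb_r\ln(a_r/b_r)\ge-L\nu$. Now apply $v\ge\lambda(1+\ln(v/\lambda))$ with $v=a_r/b_r$, multiply by $b_r$, and sum. ■

Let $S_r^{-i}$ be the announcements through step $r$ when agent $i$ is deleted and all other random choices are retained. This sequence is independent of $d_i$. It equals $S_r$ for $r<d_i$, and it equals $S_r\setminus\mathcal X_i$ for $r=d_i$.

Let $a_{i,r}$ be the numbers obtained by applying (6) to this sequence. Given $d_i$ and the other agents' randomness, $a_{i,d_i}$ is the expected gain of agent $i$ relative to *all other* actions announced through step $d_i$. By submodularity, these gains sum within each step to at most the increase in $f$. With $V_r=\mathbb E[f(S_r)]$, the proportional rule therefore satisfies

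$$V_t-V_s\ge\mathbb E\sum_{i:\,s<d_i\le t}a_{i,d_i}=\frac1T\sum_i\sum_{r=s+1}^t\mathbb E[a_{i,r}].\tag{7}$$

For either rule, define

$$b_{i,r}=f(o_i|S_r^{-i},O_{<i}),\qquad\nu_i=f(o_i|O_{<i}).$$

These satisfy the hypotheses of Lemma 6 for the sequence $S_r^{-i}$ with $y=o_i$, and $\sum_i\nu_i=\mathrm{OPT}$.

**Theorem 7 (Arbitrary objectives):** For every objective with at most $m$ actions per agent, the proportional rule with $\sigma=0$ satisfies

$$\mathrm{OPT}\le\Big(1+m^{1/T}+\frac{\ln m}T\Big)V_T\le2m^{1/T}V_T.$$

*Proof:* The chain rule gives $\sum_ib_{i,d_i}\ge f(O|S_T)\ge\mathrm{OPT}-f(S_T)$. Put $\ell=(\ln m)/T$ and $\lambda=e^{-\ell}$. By (7) and Lemma 6,

$$V_T\ge\lambda(1+\ell)(\mathrm{OPT}-V_T)-\lambda\ell\,\mathrm{OPT}.$$

Rearrange and use $1+\ell\le e^\ell$. ■

For example, ten actions per agent and eight steps give ratio above $0.38$. These are parameters from the area coverage experiment of [1], where (1) is vacuous.

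### B. Exceeding one half

The next proof adapts the three-stage analysis of Buchbinder et al. [12] to simultaneous decisions. An auxiliary run on the late agents also appears in [13, 14].

**Theorem 8 (Ratio above one half):** Let $T$ be a multiple of four, and assume one of the following.

- (a) The problem is $\alpha$-redundant and has supermodularity of conditioning, the agents use the greedy rule, and $\delta=\alpha/T$.
- (b) Each agent has at most $m$ actions, the agents use the proportional rule with $\sigma=1/T$, and $\delta=(1+\ln(mT))/T$.

Then

$$V_T\ge\Big(\frac{49}{96}-3\delta-\frac1{9T}\Big)\mathrm{OPT}.$$

*Proof:* Normalize $\mathrm{OPT}=1$ and let $J_t=\frac1T\sum_i\sum_{r\le t}\mathbb E[b_{i,r}]$.

*Two comparisons.* We claim that for $0\le s\le t\le T$,

$$V_t-V_s\ge J_t-J_s-\delta.\tag{8}$$

Next, let $s<T$, and let $C$ consist of one action $c_i$ for each agent with $d_i>s$. Suppose $C$ is determined by the values $\min\{d_j,s+1\}$ and by randomness independent of the run. We claim that

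$$V_T-V_s\ge\mathbb E[f(C|S_T)]-\frac{T}{T-s}\,\delta.\tag{9}$$

In case (a), apply Lemma 1 at each step. The expected total weight of pairs sharing a step is $W/T\le\delta$. The greedy gain of agent $i$ is at least both $b_{i,d_i}$ and $f(c_i|S_T)$. This proves both claims.

In case (b), inequality (8) follows from (7) and Lemma 6 with $\lambda=1$. For (9), condition on the variables that determine $C$. Each $d_i>s$ is then uniform on $\{s+1,\dots,T\}$ and independent of the run without $i$. Apply Lemma 6 with $\lambda=1$, $b_r=f(c_i|S_r^{-i},C_{<i})$, and $\nu=f(c_i|C_{<i})$. Over all these agents, the values $\nu$ sum to $f(C)\le1$ and the values $b_{d_i}$ sum to at least $f(C|S_T)$. Now (7) gives (9).

*Early progress.* Since $f(O|S_s)\le\sum_ib_{i,\min\{d_i,s\}}$, for $s\ge1$ we have

$$V_s\ge1-J_s-(T-s)(J_s-J_{s-1}).$$

Fix $t$ and put $z=V_t-J_t+\delta$. By (8), $z\ge V_s-J_s$ for all $s\le t$, and in particular $z\ge0$. Hence $y_s=(1-z)/2-J_s$ satisfies $(T-s+2)y_s\le(T-s)y_{s-1}$. Iterating gives

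$$J_t\ge(1-z)\phi_t,\qquad\phi_t=\frac12\Big(1-\frac{(T-t)(T-t+1)}{T(T+1)}\Big).$$

Therefore $V_t=z+J_t-\delta\ge\phi_t-\delta$, and so

$$V_{T/2}\ge\frac38-\delta-\frac1{8T},\qquad V_{3T/4}\ge\frac{15}{32}-\delta-\frac1{8T}.\tag{10}$$

*Late progress.* Let $P=\{i:d_i\le T/2\}$, let $Q$ be its complement, and let $U=\{i:d_i>3T/4\}$. Put $A=S_{T/2}$ and $B=A\cup O_Q$.

Run the first $T/2$ steps of the planner on $Q$ alone, with fresh randomness and fresh indices uniform on $\{1,\dots,T/2\}$. Call the result $C$. Then $(Q,C)$ has the same law as $(P,A)$. Given $(Q,A,C)$, the sets $U$ and $Q\setminus U$ have the same law. These symmetries, with submodularity and monotonicity, give

$$\begin{aligned}
2\,\mathbb E[f(B,C_U)]&\ge\mathbb E[f(B)]+\mathbb E[f(B,C)]\\
&\ge\mathbb E[f(A,O_Q)]+\mathbb E[f(C,O_Q)]\\
&=\mathbb E[f(A,O_Q)+f(A,O_P)]\ \ge\ 1+V_{T/2}.
\end{aligned}$$

On the other hand, $f(B,C_U)\le f(S_T)+f(O_Q|S_T)+f(C_U|S_T)$. Apply (9) to $O_Q$ with $s=T/2$ and to $C_U$ with $s=3T/4$. This yields

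$$\mathbb E[f(B,C_U)]\le3V_T-V_{T/2}-V_{3T/4}+6\delta.$$

Combining the two bounds with (10),

$$6V_T\ge1+3V_{T/2}+2V_{3T/4}-12\delta\ge\frac{49}{16}-17\delta-\frac5{8T}.$$

Dividing by six proves the theorem. ■

## VII. Conclusion

For problems with supermodularity of conditioning and redundancy $\alpha\ge1$, a number of steps proportional to $\alpha/\epsilon$ is necessary and sufficient to come within a small $\epsilon$ of $1-1/e$ at every problem size, given polynomially many value queries per step. The step count of Corah and Michael therefore has the right order in $\alpha$, while their ratio can be raised to the optimal one by occasional revision.

Three questions remain open here. We do not determine the best ratio without revision, and the constant in Theorem 8(a) is slightly below the fully sequential constant of [14]. The masking function is not a coverage function, so coverage objectives may admit a better dependence on $\alpha$. Finally, all results are worst-case bounds, and the planners have not been evaluated in simulation.
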